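# A polynomial-time approximation algorithm for the permanent of a complex matrix with coherent phases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a complex matrix δ-coherent if its permanent cannot be made to vanish by multiplying the entries by positive reals and rotating one entry through an angle less than δ. For every fixed δ > 0, we give a fully-polynomial randomized approximation scheme for the permanent of a δ-coherent matrix, square or rectangular. The moduli of the entries are unrestricted.

## 1. THE PROBLEM AND ITS HISTORY

The permanent of an $m\times n$ matrix $A=(a(j,k))$, with $m\le n$, is

$$\operatorname{per}(A)=\sum_\sigma\prod_j a(j,\sigma(j)),$$

where σ runs over the injections from rows to columns. The non-zero terms correspond to the matchings that cover all rows in the bipartite graph of non-zero entries. We call two such terms *adjacent* if their matchings differ along a single cycle or a single path.

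Exact evaluation is #P-hard [22]. For non-negative matrices, Jerrum, Sinclair and Vigoda [12], building on [11], gave a fully-polynomial randomized approximation scheme (fpras). Their result has since been made much faster [6] and extended to non-bipartite graphs [19]. They also showed that a single negative entry destroys it. As that entry varies the permanent passes through zero, and an approximation scheme would locate the root by binary search, accurately enough to compute permanents exactly.

The relative approximations known to us for complex matrices avoid this obstacle by restricting the *sizes* of the entries. Barvinok gave quasi-polynomial algorithms for matrices close to the all-ones matrix [1] and for strongly diagonally dominant matrices [3], and Mann recently obtained an fpras for the latter class [16]. There are also algorithms for random matrices with non-zero mean [8, 14]. None of these classes contains the non-negative matrices.

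Non-negativity, however, is a condition on the *phases* alone, and the hardness argument of [12] needs only that some choice of moduli produces a root. This suggests asking whether the root is the only obstacle. If the phases do not allow the permanent to vanish, can it be approximated, whatever the moduli? We show that it can, provided vanishing is excluded with a fixed margin.

For $0<\delta<\pi$, call $A$ *δ-coherent* if its permanent remains non-zero whenever each entry is multiplied by a positive real of its own, and then at most one entry is multiplied by $e^{\mathrm i\varphi}$ with $|\varphi|<\delta$. Our main result is the following.

**Theorem 1.** *For every fixed $\delta\in(0,1]$ there is an fpras for the permanent of a δ-coherent $m\times n$ complex matrix. For relative error ε, its running time is $(2n/\varepsilon\delta)^{O(1/\delta)}$ times a polynomial in the length of the input.*

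The proof uses a combinatorial description of coherence.

**Theorem 2.** *A matrix with at least one non-zero term is δ-coherent if and only if its non-zero terms can be assigned real arguments in such a way that the arguments of adjacent terms differ by at most $\pi-\delta$.*

Only adjacent terms are constrained, so the terms as a whole may wind around the origin a linear number of times. For example, take a non-negative matrix with positive permanent, and multiply its columns by non-zero complex numbers whose arguments lie in an interval of length $\pi-\delta$. Adjacent terms use the same columns, apart from at most one exchange, so the result is δ-coherent. This includes the matrices $(\gamma B\mid I)$ with $B\ge0$ and $|\operatorname{Arg}\gamma|\le\pi-\delta$, whose permanents are matching polynomials. Write $|A|$ for the matrix of moduli. Already for $B=I$ we have

$$|\operatorname{per}(A)|/\operatorname{per}(|A|)=\bigl(|1+\gamma|/(1+|\gamma|)\bigr)^m,$$

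so averaging the phases of randomly sampled terms takes exponential time when γ is not real.

When the phases are roots of unity of a fixed order, the margin is automatic and we obtain a dichotomy (Corollary 12). For a family of such square matrices, closed under the two operations used in the binary search, there is an fpras if complete cancellation never occurs, and approximation is #P-hard otherwise.

Theorem 1 has limitations. Coherence is a promise, which the algorithm does not test. It is a strong condition, and does not cover the classes of [1, 3]. Also, the margin cannot simply be dropped. Adding an exponentially small imaginary part to the negative entry in [12] makes the matrix coherent and leaves the binary search intact, so a running time polynomial in $\log\delta^{-1}$ would give a randomized polynomial-time algorithm for #P. We do not know whether time polynomial in $\delta^{-1}$ is possible.

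The algorithm replaces each phase factor $e^{\mathrm i\Theta}$ by $e^{t\Theta}$, estimates the resulting sum for a few real values of $t$, and extrapolates to $t=\mathrm i$. Continuing a logarithm through a zero-free region is Barvinok's method [2]. Continuation from inexact values is classical (see [21]), and has been used in approximate counting by Yin and Zhang [23]. Our contribution is the two results that make this plan work.

The first is a sharp zero-free theorem for perfect matchings in arbitrary hypergraphs. It contains the half-plane theorem of Heilmann and Lieb [9] and the real-rootedness theorem of Chudnovsky and Seymour [7]. Its proof combines Barvinok's technique of bounding angles between restricted sums with an exploration of the difference of two configurations, an idea used for independent sets by Jerrum and Patel [10]. Phase patterns that force a *determinant* to be non-zero have been studied under the name ray-nonsingular [17].

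The second is a sampler for real $t$. In general Θ is not a sum of contributions from individual entries, so the sum with real $t$ is not the permanent of a reweighted matrix. We give a Markov chain that uses the algorithm of [12] to generate its proposals, and we analyze it by Burkholder's method of biconcave functions [5].

Section 2 sets up notation and proves a lemma on Markov chains. Section 3 presents the algorithm and states the two results just described, which are proved in sections 4 and 5. Section 6 contains the dichotomy, and section 7 gives further applications.

## 2. MATCHINGS, PHASES AND MARKOV CHAINS

### 2.1 Switches and phase functions

It costs nothing to work with a hypergraph $H=(V,E)$ on $N$ vertices. Edges are non-empty subsets of $V$, and may be repeated. A *matching* is a set $K$ of disjoint edges, and $V(K)$ is the set of vertices it covers. We assume that the set $\mathcal M$ of perfect matchings, those with $V(M)=V$, is non-empty.

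Each edge has a non-zero complex activity $z(e)$, with modulus $\lambda(e)$. We put $z(K)=\prod_{e\in K}z(e)$ and $z(\mathcal M)=\sum_{M\in\mathcal M}z(M)$, and likewise for λ.

To represent a matrix $A$, take its rows and columns as vertices and its non-zero entries as edges. Add a singleton edge of activity 1 at every column. Then $z(\mathcal M)=\operatorname{per}(A)$ and $\lambda(\mathcal M)=\operatorname{per}(|A|)$.

A *switch* is a pair $(K,K')$ of non-empty matchings with no common edge, such that $V(K)=V(K')$ and $K\cup K'$ is connected. For $M,F\in\mathcal M$, each connected component of the symmetric difference $M\oplus F$ is a switch with $K\subseteq M$ and $K'\subseteq F$. We may *exchange* it, obtaining the perfect matchings $(M\setminus K)\cup K'$ and $(F\setminus K')\cup K$.

Call $M$ and $F$ *adjacent* if there is exactly one component. For matrices this agrees with the earlier definition. By connectedness, the union of two adjacent perfect matchings contains no third one.

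A function $\Theta:\mathcal M\to\mathbb R$ is *additive* if its change across a switch depends only on the switch:

$$\Theta\bigl((M\setminus K)\cup K'\bigr)-\Theta(M)=\theta(K,K')\qquad\text{whenever }K\subseteq M\in\mathcal M. \tag{1}$$

Exchanging components then preserves $\Theta(M)+\Theta(F)$. The *flux* of Θ is the maximum of $|\Theta(M)-\Theta(M')|$ over adjacent pairs, or 0 if there are none.

A *phase function* is a function Θ, of flux less than π, such that $z(M)=\lambda(M)e^{\mathrm i\Theta(M)}$ for all $M$. It is necessarily additive, with

$$\theta(K,K')=\operatorname{Arg}\bigl(z(K')/z(K)\bigr), \tag{2}$$

where Arg is the principal argument. In this language, Theorem 2 says that δ-coherence is equivalent to the existence of a phase function of flux at most $\pi-\delta$.

A phase function need not be a sum over edges. Consider the $3\times3$ matrix with $a(j,k)=\omega^{jk}$, where $\omega=e^{2\pi\mathrm i/3}$. Even permutations contribute $\omega^2$ and odd ones contribute ω, and all pairs of terms are adjacent. So phase functions exist, and each takes one value on the even permutations and a different value on the odd ones. A sum over edges would have the same total on the two classes.

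### 2.2 Approximation and sampling

An fpras for a complex quantity $Z$ takes an instance and $\varepsilon\in(0,1]$. With probability at least $3/4$ it returns $\hat Z$ satisfying $|\hat Z-Z|\le\varepsilon|Z|$, and it runs in time polynomial in $\varepsilon^{-1}$ and the input length.

Entries are Gaussian rationals or, in section 6, rational multiples of fixed roots of unity. We describe the algorithm in exact arithmetic. It suffices to compute moduli, arguments and elementary functions to polynomially many bits, since the margin keeps (2) away from the branch cut.

Let $\mu_0$ be the distribution on $\mathcal M$ proportional to $\lambda(M)$. We use the following result of [12]: there is an fpras for the permanent of a non-negative square matrix. By self-reducibility [13], its terms can also be sampled in proportion to their values, within total variation distance ξ, in time polynomial in $\xi^{-1}$ and the input length. Both statements extend to rectangular matrices by appending rows of ones. Thus, for matrices, we can estimate $\lambda(\mathcal M)$ and sample approximately from $\mu_0$.

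### 2.3 Markov chains

Let $P$ be a finite Markov chain, reversible with respect to a positive distribution μ. Put $Q(x,y)=\mu(x)P(x,y)$ and $Q(S,\bar S)=\sum_{x\in S,\,y\notin S}Q(x,y)$. Our bound on $Q(S,\bar S)$ will be weak for small sets. As in the work of Lovász and Simonovits [15], such a bound is enough when the chain has a warm start.

**Lemma 3.** *Suppose that $P(x,x)\ge1/2$ for all $x$, and that $Q(S,\bar S)\ge\kappa\,\mu(S)^2$ whenever $\mu(S)\le1/2$. If the initial distribution ν satisfies $\nu\le2\mu$, then $d_{\rm tv}(\nu P^T,\mu)\le\xi$ for all $T\ge256\,\kappa^{-2}\xi^{-6}$.*

*Proof.* Expectations are with respect to μ. Let $\mathcal E(f)=\frac12\sum_{x,y}Q(x,y)(f(x)-f(y))^2$. Suppose $0\le g\le2$ and $\mu(g>0)\le1/2$, and put $S_u=\{g^2>u\}$. Then

$$\frac12\sum_{x,y}Q(x,y)\,|g(x)^2-g(y)^2|=\int_0^4Q(S_u,\bar S_u)\,du\ge\kappa\int_0^4\mu(S_u)^2\,du\ge\frac\kappa4(\mathbb Eg^2)^2.$$

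By Cauchy–Schwarz, the square of the left side is at most $2\mathcal E(g)\,\mathbb Eg^2$. Hence $\mathcal E(g)\ge\kappa^2(\mathbb Eg^2)^3/32$.

Now let $0\le f\le2$, and let $c$ be a median of $f$. One of the positive and negative parts of $f-c$, say $g$, has $\mathbb Eg^2\ge\frac12\operatorname{Var}f$. Therefore

$$\mathcal E(f)\ge\mathcal E(g)\ge\kappa^2(\operatorname{Var}f)^3/256.$$

The density $f_T$ of $\nu P^T$ with respect to μ takes values in $[0,2]$. It satisfies $f_{T+1}=Pf_T$ and $\operatorname{Var}f_0\le1$. The eigenvalues of $P$ lie in $[0,1]$, so $\operatorname{Var}f_{T+1}\le\operatorname{Var}f_T-\mathcal E(f_T)$. While the variance exceeds $\xi^2$, it therefore falls by at least $\kappa^2\xi^6/256$ at each step. Finally, $d_{\rm tv}(\nu P^T,\mu)\le(\operatorname{Var}f_T)^{1/2}$. ∎

## 3. THE APPROXIMATION ALGORITHM

We prove a general reduction. The average phase under $\mu_0$ may be exponentially small, but it can still be estimated to relative accuracy from polynomially many samples.

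**Theorem 4.** *Let $0<\delta\le1$, and suppose that the activities on a hypergraph $H$ admit a phase function of flux at most $\pi-\delta$. Given $H$, $z$, δ, ε and independent samples from $\mu_0$, one can estimate $z(\mathcal M)/\lambda(\mathcal M)$ within relative error ε, with probability at least $7/8$. The running time is $(2N/\varepsilon\delta)^{O(1/\delta)}$ times a polynomial in the input length.*

Put $\Phi=\pi-\delta$. Take any $M_*\in\mathcal M$, for instance the first sample, and let Θ be the phase function minus its value at $M_*$. We can compute $\Theta(M)$ by summing (2) over the components of $M_*\oplus M$. In particular $|\Theta|\le N\Phi$. Define

$$Z(t)=\sum_{M\in\mathcal M}\lambda(M)\,e^{t\Theta(M)}. \tag{3}$$

The quantity we want is $z(M_*)/\lambda(M_*)$ times $Z(\mathrm i)/Z(0)$.

The first of our two main technical results places $\mathrm i$ inside a zero-free strip. It is proved in section 4.

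**Theorem 5.** *Let $H$ be any hypergraph with a perfect matching, let λ be positive activities, and let Θ be an additive function of flux at most Φ, where $\Phi>0$. Then the function (3) has no zero in the strip $|\operatorname{Im}t|<\pi/\Phi$. On this strip, the branch of $\ln Z$ that is real on the real axis satisfies*

$$|\operatorname{Im}\ln Z(t)|\le|\operatorname{Im}t|\cdot\max_M|\Theta(M)|.$$

The width is optimal, as shown by a single switch with $Z(t)=1+e^{t\Phi}$.

For real $t$, let $\mu_t(M)=\lambda(M)e^{t\Theta(M)}/Z(t)$. To sample from $\mu_t$ we use the chain $MC_t$ of figure 1.

> 1. Draw a fresh sample $F$ from $\mu_0$, and a uniformly random vertex $v$.
> 2. If $v$ lies in a component $(K,K')$ of $M\oplus F$, let $M^v=(M\setminus K)\cup K'$. Otherwise let $M^v=M$.
> 3. Move to $M^v$ with probability $\frac12\min\{1,e^{t(\Theta(M^v)-\Theta(M))}\}$, and otherwise remain at $M$.
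>
> **Figure 1: One step of $MC_t$ from a perfect matching $M$.**

Exchanging the component at $v$ is an involution on pairs $(M,F)$ that preserves $\lambda(M)\lambda(F)$. So the proposal in steps 1 and 2 is reversible with respect to $\mu_0$, and $MC_t$ is reversible with respect to $\mu_t$. Our second technical result, proved in section 5, bounds its expansion.

**Theorem 6.** *If Θ is additive with flux at most π, and $0\le t\le1/8$, then for every $S\subseteq\mathcal M$ the chain $MC_t$ satisfies*

$$Q(S,\bar S)\ge\frac{\mu_t(S)^2\,\mu_t(\bar S)^2}{6N^2}.$$

Increasing $t$ gradually supplies the warm starts that Lemma 3 requires.

**Corollary 7.** *In the setting of Theorem 4, let $0\le t\le1/8$ and $0<\eta<1$. We can estimate $\ln(Z(t)/Z(0))$ within additive error η, with probability at least $1-\eta$, using a number of samples and chain steps polynomial in $N$ and $\eta^{-1}$.*

*Proof.* Put $t_l=lt/(2N)$ for $0\le l\le2N$. The function $f=e^{t\Theta/(2N)}$ takes values in $[e^{-\pi/16},e^{\pi/16}]$. Hence $\mu_{t_{l-1}}\le e^{\pi/8}\mu_{t_l}\le2\mu_{t_l}$.

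By Theorem 6, Lemma 3 applies with $\kappa=1/(24N^2)$. Start from a sample of $\mu_0$, and run $MC_{t_1},\dots,MC_{t_l}$ in turn, each for $O(N^4\xi^{-6})$ steps. Transitions do not increase variation distance, so the errors add. The result is within $2N\xi$ of $\mu_{t_l}$.

We have

$$\frac{Z(t)}{Z(0)}=\prod_{l=0}^{2N-1}\mathbb E_{\mu_{t_l}}f.$$

Take ξ to be a small constant multiple of $\eta/N^2$. By Hoeffding's inequality, $O(N^2\eta^{-2}\log(4N/\eta))$ independent runs then estimate the logarithm of each factor within $\eta/(2N)$, with failure probability at most $\eta/(2N)$. ∎

It remains to pass from real $t$ to $t=\mathrm i$. The map

$$\psi(\zeta)=\frac2\Phi\ln\frac{1+\zeta}{1-\zeta}$$

takes the open unit disc onto the strip of Theorem 5. Thus $G(\zeta)=\ln\bigl(Z(\psi(\zeta))/Z(0)\bigr)$ is analytic on the disc, with

$$G(0)=0\qquad\text{and}\qquad|\operatorname{Im}G|\le\pi N. \tag{4}$$

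We have $\psi(\mathrm iy)=\mathrm i$ for $y=\tan(\Phi/4)$. Since $\delta\le1$, this point satisfies $1/2\le y\le1-\delta/4$, and ψ maps $[0,1/20]$ into $[0,1/8]$.

For a positive integer $k$ and $1\le j\le k$, define

$$\zeta_j=\frac j{20k},\qquad b(\zeta)=\prod_{l=1}^k\frac{\zeta-\zeta_l}{1-\zeta_l\zeta},\qquad c_j=\frac{b(\mathrm iy)}{b'(\zeta_j)(\mathrm iy-\zeta_j)}.$$

**Lemma 8.** *The coefficients satisfy $\sum_j|c_j|\le220^k$, and*

$$\Bigl|G(\mathrm iy)-\sum_jc_jG(\zeta_j)\Bigr|\le\frac{20N}\delta\,e^{-k\delta/6}.$$

*Proof.* For $y<\rho<1$, the residue theorem gives

$$G(\mathrm iy)-\sum_jc_jG(\zeta_j)=\frac{b(\mathrm iy)}{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{G(\zeta)\,d\zeta}{b(\zeta)(\zeta-\mathrm iy)}.$$

The mean of $G^2$ on the circle is $G(0)^2=0$, so $\operatorname{Re}G$ and $\operatorname{Im}G$ have the same mean square. By (4), the mean of $|G|$ is at most $\sqrt2\,\pi N\le5N$. As $\rho\to1$, $|b|$ tends to 1 uniformly on the circle. The error is therefore at most $5N|b(\mathrm iy)|/(1-y)\le20N|b(\mathrm iy)|/\delta$. For each $l$,

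$$\Bigl|\frac{\mathrm iy-\zeta_l}{1-\mathrm iy\zeta_l}\Bigr|^2=1-\frac{(1-\zeta_l^2)(1-y^2)}{1+\zeta_l^2y^2}\le1-\frac\delta3.$$

Hence $|b(\mathrm iy)|\le e^{-k\delta/6}$, which proves the error bound.

For the coefficients, note that

$$|b'(\zeta_j)|\ge\prod_{l\ne j}|\zeta_j-\zeta_l|=\frac{(j-1)!\,(k-j)!}{(20k)^{k-1}}\ge\frac{(k-1)!}{(40k)^{k-1}}\ge(40e)^{-(k-1)}.$$

Also $|\mathrm iy-\zeta_j|\ge1/2$. So $\sum_j|c_j|\le2k(40e)^{k-1}\le220^k$. ∎

The complete procedure appears in figure 2.

> set $k\leftarrow\lceil(6/\delta)\ln(200N/\varepsilon\delta)\rceil$ and $\eta\leftarrow220^{-k}\varepsilon/10$
>
> for $j=1,\dots,k$, apply Corollary 7 with $t=\psi(\zeta_j)$ to obtain an estimate $\hat G_j$ of $G(\zeta_j)$
>
> output $\dfrac{z(M_*)}{\lambda(M_*)}\exp\Bigl(\sum_jc_j\hat G_j\Bigr)$
>
> **Figure 2: Estimating the average phase.**

*Proof of Theorem 4.* With probability at least $1-k\eta\ge7/8$, all the estimates are within η of their targets. Lemma 8 then gives

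$$\Bigl|\sum_jc_j\hat G_j-G(\mathrm iy)\Bigr|\le\frac\varepsilon{10}+\frac\varepsilon{10}.$$

Since $e^{G(\mathrm iy)}=Z(\mathrm i)/Z(0)$, the output has relative error at most ε. The time bound follows from $\eta^{-1}=(2N/\varepsilon\delta)^{O(1/\delta)}$. ∎

*Proof of Theorem 1.* By Theorem 2, which is proved in the next section, the hypergraph of $A$ satisfies the hypothesis of Theorem 4, with $N\le2n$. Apply that theorem with error $\varepsilon/3$. Use the sampler of section 2.2, with variation errors totalling at most $1/16$ over all calls.

Multiply the result by an estimate of $\operatorname{per}(|A|)$ that has relative error at most $\varepsilon/3$ with probability at least $15/16$. The product has relative error at most ε with probability at least $3/4$. ∎

## 4. LOCATION OF THE ZEROS

To prove Theorem 5, we split a sum over matchings according to the edge that covers a given vertex, and bound the angle between any two of the parts. We do this by extending the two partial matchings, never decreasing the angle, until they differ by a switch. At that point the angle is known exactly.

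*Proof of Theorem 5.* Call a matching *extendable* if it is contained in a perfect matching. For extendable $J$, let $Z_J(t)$ be the sum (3) restricted to $M\supseteq J$. Write $J+e$ for $J\cup\{e\}$. We prove two statements by induction on the number of vertices not covered by $J$.

(a) $Z_J$ has no zero in the strip. It therefore has a unique continuous argument $\alpha_J$ there that vanishes on the real axis.

(b) For every $v\notin V(J)$ and every $t$ in the strip,

$$\min_e\alpha_{J+e}(t)\le\alpha_J(t)\le\max_e\alpha_{J+e}(t),$$

where $e$ ranges over the edges containing $v$ for which $J+e$ is an extendable matching.

If $J$ is perfect, then (a) holds with $\alpha_J(t)=\Theta(J)\operatorname{Im}t$, and (b) is vacuous. Otherwise fix $v\notin V(J)$, a point $t$ of the strip, and two distinct edges $e,e'$ from the range in (b). We claim that

$$\alpha_{J+e}(t)-\alpha_{J+e'}(t)\le\Phi\,|\operatorname{Im}t|. \tag{5}$$

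Start with $K=\{e\}$ and $K'=\{e'\}$. While $V(K)\ne V(K')$, apply one of the following rules.

- If some vertex $u$ is covered by $K'$ but not by $K$, add to $K$ an edge containing $u$, chosen so that $J\cup K$ remains an extendable matching and $\alpha_{J\cup K}(t)$ does not decrease.
- If some vertex $u$ is covered by $K$ but not by $K'$, add to $K'$ an edge containing $u$, chosen so that $J\cup K'$ remains an extendable matching and $\alpha_{J\cup K'}(t)$ does not increase.

In either case $u\notin V(J)$, so the required edge exists by the induction hypothesis (b), applied to $J\cup K$ or $J\cup K'$.

Throughout, $K\cup K'$ is connected, and every edge of either matching meets an edge of the other. An edge added to $K$ avoids $V(K)$, so it cannot already belong to $K'$, and vice versa. The process therefore ends with a switch $(K,K')$.

Replacing $K$ by $K'$ is a bijection between the perfect matchings containing $J\cup K$ and those containing $J\cup K'$. By (1), for all complex $s$,

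$$Z_{J\cup K'}(s)=\frac{\lambda(K')}{\lambda(K)}\,e^{s\theta(K,K')}Z_{J\cup K}(s).$$

Taking continuous arguments gives $\alpha_{J\cup K'}(s)-\alpha_{J\cup K}(s)=\theta(K,K')\operatorname{Im}s$ throughout the strip. Consequently

$$\alpha_{J+e}(t)-\alpha_{J+e'}(t)\le\alpha_{J\cup K}(t)-\alpha_{J\cup K'}(t)\le\Phi\,|\operatorname{Im}t|,$$

which is (5).

Thus the numbers $\alpha_{J+e}(t)$ span an interval $I(t)$ of length less than π. The non-zero complex numbers having an argument in $I(t)$ are closed under addition. So $Z_J(t)=\sum_eZ_{J+e}(t)$ is non-zero, and it has exactly one argument in $I(t)$.

If $\beta(t)$ is the midpoint of $I(t)$, that argument equals $\beta(t)+\operatorname{Arg}(e^{-\mathrm i\beta(t)}Z_J(t))$. This expression is continuous in $t$ and vanishes on the real axis, so it is $\alpha_J(t)$. This proves (a) and (b).

Taking $J=\emptyset$ shows that $Z$ has no zero in the strip. Repeated use of (b) places $\alpha_\emptyset(t)$ between the least and greatest values of $\Theta(M)\operatorname{Im}t$, which gives the bound on $\operatorname{Im}\ln Z$. ∎

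For the converse direction of Theorem 2, we must construct a phase function from the absence of zeros.

**Lemma 9.** *Suppose that $\operatorname{per}(A)$ remains non-zero whenever the entries are multiplied by positive reals, and that no two adjacent terms have a negative real ratio. Then $A$ has a phase function, and its flux is the largest angle between adjacent terms.*

*Proof.* For $x\in\mathbb R_{\ge0}^E$ let

$$p(x)=\sum_{M\in\mathcal M}z(M)\prod_{e\in M}x_e.$$

Multiplying the singleton at a column by a positive number has the same effect as dividing that column by the number, up to a positive overall factor. So $p$ has no zero on the open orthant. The orthant is convex, and hence $p$ has a continuous argument α there.

This argument extends continuously to every boundary point at which $p\ne0$. Indeed, $p$ has a continuous argument on a small ball about such a point. The ball meets the open orthant in a connected set, on which the two arguments differ by a constant.

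Let $1_M$ be the indicator vector of $M$. Then $p(1_M)=z(M)$, and we define $\Theta(M)=\alpha(1_M)$. If $M$ and $M'$ are adjacent, with switch $(K,K')$, then for $0\le s\le1$,

$$p\bigl((1-s)1_M+s1_{M'}\bigr)=(1-s)^{|K|}z(M)+s^{|K'|}z(M').$$

This curve avoids zero and stays in the cone spanned by $z(M)$ and $z(M')$, whose angle is less than π. Therefore $\Theta(M')-\Theta(M)=\operatorname{Arg}(z(M')/z(M))$. ∎

*Proof of Theorem 2.* Suppose there is a phase function of flux at most $\pi-\delta$. Multiplying entries by positive reals leaves it unchanged. Rotating one entry $e$ through φ adds φ to its value on the matchings containing $e$, so the flux stays below π when $|\varphi|<\delta$. By Theorem 5 at $t=\mathrm i$, the permanent is non-zero.

Conversely, let $A$ be δ-coherent, and let $M,M'$ be adjacent. Their switch contains an entry $e$ of the matrix, say $e\in M'$. With $p$ as in Lemma 9, write $p=p_0+p_1$, where $p_1$ collects the terms containing $e$.

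For positive $x$, coherence gives $p_0(x)+u\,p_1(x)\ne0$ for every non-zero $u$ with $|\operatorname{Arg}u|<\delta$. So $|\operatorname{Arg}(p_1(x)/p_0(x))|\le\pi-\delta$ whenever both values are non-zero. As $x\to1_{M\cup M'}$, these values tend to $z(M')$ and $z(M)$. The angle between adjacent terms is thus at most $\pi-\delta$, and Lemma 9 completes the proof. ∎

## 5. ANALYSIS OF THE MARKOV CHAIN

We now prove Theorem 6. If the auxiliary matching $F$ in figure 1 came from $\mu_t$, expansion would follow by exchanging components one at a time. But $F$ comes from $\mu_0$, which may be almost singular with respect to $\mu_t$. The point of the proof is that a step uses only one component of $M\oplus F$, and the law of that component is much less sensitive to $t$.

Fix $S\subseteq\mathcal M$. For each vertex $v$, consider the event that $M\in S$ and $M^v\notin S$. Let $p_v$ be its probability when $(M,F)\sim\mu_t\times\mu_t$, and let $q_v$ be its probability when $(M,F)\sim\mu_t\times\mu_0$.

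**Lemma 10.** $\sum_vp_v\ge\mu_t(S)\,\mu_t(\bar S)$.

*Proof.* Number the vertices $1,\dots,N$, and draw $(M,F)$ from $\mu_t\times\mu_t$. Obtain $(M_j,F_j)$ by exchanging every component whose least vertex is at most $j$. This map is an involution, and it preserves both $\lambda(M)\lambda(F)$ and $\Theta(M)+\Theta(F)$. So each pair $(M_j,F_j)$ has law $\mu_t\times\mu_t$.

We have $M_0=M$ and $M_N=F$. If $M\in S$ and $F\notin S$, then $M_{j-1}\in S$ and $M_j\notin S$ for some $j$. In that case $M_j$ arises from $(M_{j-1},F_{j-1})$ by exchanging the component at $j$, so this event has probability at most $p_j$. Summing over $j$ proves the lemma. ∎

The main step is the comparison of the two probabilities.

**Lemma 11.** *Under the hypotheses of Theorem 6, $p_v^2\le2q_v$ for every $v$.*

*Proof.* In this proof, expectations refer to independent $M$ and $F$, both with law $\mu_0$. We reveal sets $K\subseteq M$ and $K'\subseteq F$, initially empty, one edge at a time.

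First reveal the edge of $M$ at $v$, and then the edge of $F$ at $v$. After that, while $V(K)\ne V(K')$, take the least vertex covered by just one of the two sets, and reveal the edge of the other matching at that vertex. At the end, either $K=K'$ is a single common edge, or $(K,K')$ is the component of $M\oplus F$ at $v$.

A given history occurs exactly when $K\subseteq M$ and $K'\subseteq F$. Conditional on it, $M$ and $F$ are therefore independent, with the laws of $\mu_0$ conditioned on these two inclusions.

Write $\mu[K]$ for the probability under μ that a perfect matching contains $K$, and set

$$X=\frac{\mu_t[K]}{\mu_0[K]},\qquad Y=\frac{\mu_t[K']}{\mu_0[K']}.$$

These are the conditional expectations of $\mu_t(M)/\mu_0(M)$ and $\mu_t(F)/\mu_0(F)$, given the history. So they are positive martingales starting at 1. At each step only one of them can change, and the history determines which.

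At the end, either $X=Y$, or (1) gives $Y/X=e^{t\theta(K,K')}$. Since $e^{\pi/8}<3/2$, the final value of $(X,Y)$ lies in the cone

$$D=\{(x,y):x,y>0,\ 2x\le3y,\ 2y\le3x\}.$$

Earlier values are averages of final values, so they lie in $D$ too.

Consider the function

$$W(x,y)=2xy(x+y)-x^3-y^3=(x+y)\bigl(xy-(x-y)^2\bigr).$$

On $D$ we have $\partial_x^2W=4y-6x\le0$, and similarly $\partial_y^2W\le0$. Only one coordinate moves at a time, so Jensen's inequality shows that $W(X,Y)$ is a supermartingale. Its initial value is $W(1,1)=2$.

On $D$ we also have $(x-y)^2\le xy/6$ and $x+y\ge5y/3$, and hence $W(x,y)\ge xy^2$. The final values therefore satisfy

$$\mathbb E[XY^2]\le2. \tag{6}$$

For a final pair $(K,K')$, let

$$h(K,K')=\mu_t\bigl(M\in S\text{ and }(M\setminus K)\cup K'\notin S\ \big|\ K\subseteq M\bigr).$$

Summing over final pairs gives

$$p_v=\sum\mu_t[K]\,\mu_t[K']\,h=\mathbb E[XYh],\qquad q_v=\sum\mu_t[K]\,\mu_0[K']\,h=\mathbb E[Xh].$$

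Since $0\le h\le1$, Cauchy–Schwarz and (6) yield

$$p_v^2\le\mathbb E[Xh]\,\mathbb E[XY^2h]\le2q_v.\qquad∎$$

*Proof of Theorem 6.* Every proposal is accepted with probability at least $\frac12e^{-\pi/8}\ge\frac13$. By Lemma 11, Cauchy–Schwarz and Lemma 10,

$$Q(S,\bar S)\ge\frac1{3N}\sum_vq_v\ge\frac1{6N}\sum_vp_v^2\ge\frac1{6N^2}\Bigl(\sum_vp_v\Bigr)^2\ge\frac{\mu_t(S)^2\mu_t(\bar S)^2}{6N^2}.\qquad∎$$

## 6. ENTRIES WITH FINITELY MANY PHASES

We now make precise the sense in which a root is the only obstacle to approximation.

Let $A$ be a square matrix and $B$ a non-negative square matrix. To *graft* $B$ onto the entry $a(j,k)$, form the block-diagonal matrix with blocks $A$ and $B$. Move $a(j,k)$ along its row into the first column of $B$, leaving a zero behind. Then place a 1 where the first row of $B$ meets column $k$ of $A$.

A non-zero term uses both of the new entries or neither. So the resulting permanent is

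$$\operatorname{per}(A^0)\operatorname{per}(B)+a(j,k)\operatorname{per}(A_{j,k})\operatorname{per}(B_{1,1}). \tag{7}$$

Here $A^0$ is $A$ with $a(j,k)$ set to zero, and subscripts indicate a deleted row and column.

**Corollary 12.** *Fix $q\ge1$. Let $\mathcal F$ be a family of square matrices whose entries are non-negative real multiples of $q$th roots of unity. Suppose $\mathcal F$ is closed under grafting and under multiplying entries by non-negative reals. Consider inputs from $\mathcal F$ with rational moduli.*

*(i) If every matrix in $\mathcal F$ with a non-zero term has non-zero permanent, then there is an fpras for the permanent.*

*(ii) Otherwise, approximating the permanent within relative error $1/2$ is #P-hard.*

*Proof.* (i) We can test in polynomial time whether there is a non-zero term, and output 0 if there is none. Two adjacent terms cannot have a negative ratio, since we could then delete all other entries and rescale so that the two cancel. The angle between them is a multiple of $2\pi/q$, and is therefore at most $\pi-\pi/q$. By Lemma 9 and Theorem 2, the matrix is $(1/q)$-coherent, and Theorem 1 applies.

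(ii) We adapt the binary search of [12]. Choose $A\in\mathcal F$ with a non-zero term and zero permanent, having as few non-zero entries as possible. For its support and phases, the vanishing of the permanent is a system of polynomial equations in the positive moduli, with real algebraic coefficients. We may therefore take the moduli to be algebraic.

There are at least two non-zero terms, so some non-zero entry $a(j,k)$ is missing from one of them. By minimality $\operatorname{per}(A^0)\ne0$. Put $c=a(j,k)\operatorname{per}(A_{j,k})=-\operatorname{per}(A^0)$.

Let $B$ be a 0,1 matrix of order $r$ with positive permanent, permuted so that its diagonal consists of ones. Graft it onto $a(j,k)$, and multiply the new entry 1 by a rational $\alpha\in[0,r!]$. By (7), the permanent of the result is

$$c\,\operatorname{per}(B_{1,1})\,(\alpha-\alpha_*),\qquad\text{where }\alpha_*=\operatorname{per}(B)/\operatorname{per}(B_{1,1}).$$

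Let $\tau=(r!)^{-2}/10$. Round the moduli of the fixed matrix $A$ to rationals with polynomially many bits, so that this permanent changes by at most $|c|\tau/10$. An approximation with relative error $1/2$ then reveals the sign of $\alpha-\alpha_*$ whenever $|\alpha-\alpha_*|\ge\tau$.

Binary search thus locates $\alpha_*$ within $2\tau$. Its denominator is at most $r!$, so continued fractions recover it exactly. Repeating with $B_{1,1}$ in place of $B$ eventually gives $\operatorname{per}(B)$, whose computation is #P-hard [22]. ∎

## 7. FURTHER APPLICATIONS

Theorems 4 and 5 hold for all hypergraphs, and we close with some consequences beyond the permanent.

The first concerns the matching polynomial $\sum_K\gamma^{|K|}$ of an arbitrary graph, where the sum is over all matchings. Give the edges activity γ, and add a singleton of activity 1 at every vertex. A switch is an alternating path or cycle, so it changes $|K|$ by at most one. Thus $|K|\operatorname{Arg}\gamma$ has flux at most $|\operatorname{Arg}\gamma|$. For every fixed positive activity, Jerrum and Sinclair [11] give an fpras and a polynomial-time approximate sampler for matchings in all graphs. Applying these at activity $|\gamma|$ in Theorem 4 gives the following.

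**Corollary 13.** *For every fixed Gaussian rational γ that is not a negative real, there is an fpras for the matching polynomial at γ on arbitrary graphs.*

The earlier polynomial-time schemes known to us for non-real γ require bounded degree [20] or bounded connective constant [4]. For every negative rational γ, approximation is #P-hard [4, Theorem 1]. So the classification for general graphs is complete. In this special case, the results of [9] and [11] could replace Theorems 5 and 6.

If the edges have positive activities and the singletons have activities in the open right half-plane, the flux is again less than π, because a switch contains at most two singletons. Theorem 5 then gives the half-plane theorem of [9].

Secondly, the proofs of Lemma 9 and Theorem 2 apply unchanged to the perfect matchings of any graph. The recent preprint [19] gives an fpras for counting perfect matchings in general graphs, and this extends to positive rational activities by the usual edge gadgets. Using it in place of [12] gives Theorem 1 for hafnians, with coherence defined by rescaling and rotating edge activities.

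Finally, Theorem 5 has consequences for models with positive weights. Let the edges of a hypergraph have positive activities λ and integer labels $\ell(e)$, and put $\ell(M)=\sum_{e\in M}\ell(e)$.

**Corollary 14.** *Suppose that ℓ differs by at most $d\ge1$ between adjacent perfect matchings.*

*(i) The function $\sum_M\lambda(M)x^{\ell(M)}$ has no zero $x\ne0$ with $|\operatorname{Arg}x|<\pi/d$.*

*(ii) If $\ell(M)$ has standard deviation $\sigma>0$ under $\mu_0$, then its distribution function is uniformly within $O(d/\sigma)$ of that of the normal law with the same mean and variance. The implied constant is absolute.*

*Proof.* Part (i) is Theorem 5 with $\Theta=\ell$ and $x=e^t$. For (ii) we use a theorem of Michelen and Sahasrabudhe [18]. It states that if a bounded non-negative integer random variable has standard deviation σ, and its generating polynomial has no zero in the sector $|\operatorname{Arg}x|<\vartheta$, then the normal approximation holds with uniform error $O(1/\vartheta\sigma)$. Apply this to $\ell-\min\ell$ with $\vartheta=\pi/d$. ∎

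For example, given a graph, form a hypergraph whose vertices are the vertices and edges of the graph. For each vertex $v$ of the graph, include a hyperedge with label 1, consisting of $v$ and its incident edges. Include also all singletons, with label 0. Perfect matchings correspond to independent sets, and switches correspond to connected components of the symmetric difference of two independent sets.

Hence the independence polynomial has no zero with $|\operatorname{Arg}x|<\pi/d$, where $d$ is the largest difference between the sizes of the two sides of a connected induced bipartite subgraph. In a claw-free graph these subgraphs are paths and cycles, so $d=1$ and all zeros are negative reals. This is the theorem of Chudnovsky and Seymour [7].

## 8. REFERENCES

[1] Alexander Barvinok, Approximating permanents and hafnians, *Discrete Analysis* (2017). arXiv:1601.07518.

[2] Alexander Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

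[3] Alexander Barvinok, Computing permanents of complex diagonally dominant matrices and tensors, *Israel Journal of Mathematics* **232** (2019). arXiv:1801.04191.

[4] Ivona Bezáková, Andreas Galanis, Leslie Ann Goldberg and Daniel Štefankovič, The complexity of approximating the matching polynomial in the complex plane, arXiv:1807.04930.

[5] Donald L. Burkholder, A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional, *Annals of Probability* **9** (1981), 997–1011.

[6] Xiaoyu Chen, Heng Guo, Eric Vigoda and Xiongxin Yang, An $\widetilde O(n^3)$-time FPRAS for the permanent, arXiv:2609.20717, 2026.

[7] Maria Chudnovsky and Paul Seymour, The roots of the independence polynomial of a clawfree graph, *Journal of Combinatorial Theory, Series B* **97** (2007), 350–357.

[8] Lior Eldar and Saeed Mehraban, Approximating the permanent of a random matrix with vanishing mean, *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*, 2018, 23–34.

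[9] Ole J. Heilmann and Elliott H. Lieb, Theory of monomer-dimer systems, *Communications in Mathematical Physics* **25** (1972), 190–232.

[10] Mark Jerrum and Viresh Patel, Zero-free regions for the independence polynomial on restricted graph classes, arXiv:2510.01466.

[11] Mark Jerrum and Alistair Sinclair, Approximating the permanent, *SIAM Journal on Computing* **18** (1989), 1149–1178.

[12] Mark Jerrum, Alistair Sinclair and Eric Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with non-negative entries, *Proceedings of the 33rd ACM Symposium on Theory of Computing*, 2001. Also *Journal of the ACM* **51** (2004), 671–697.

[13] Mark Jerrum, Leslie Valiant and Vijay Vazirani, Random generation of combinatorial structures from a uniform distribution, *Theoretical Computer Science* **43** (1986), 169–188.

[14] Frederic Koehler and Pui Kuen Leung, Approximating the permanent of a random matrix with polynomially small mean: zeros and universality, arXiv:2604.01367, 2026.

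[15] László Lovász and Miklós Simonovits, Random walks in a convex body and an improved volume algorithm, *Random Structures and Algorithms* **4** (1993), 359–412.

[16] Ryan L. Mann, Fast algorithms for permanents of permutationally-dominant matrices, arXiv:2611.33485, 2026.

[17] J. J. McDonald, D. D. Olesky, M. J. Tsatsomeros and P. van den Driessche, Ray patterns of matrices and nonsingularity, *Linear Algebra and its Applications* **267** (1997), 359–373.

[18] Marcus Michelen and Julian Sahasrabudhe, Central limit theorems and the geometry of polynomials, arXiv:1908.09020.

[19] OpenAI, A fully polynomial randomized approximation scheme for perfect matchings in general graphs, preprint, github.com/openai/math, September 2026.

[20] Viresh Patel and Guus Regts, Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials, *SIAM Journal on Computing* **46** (2017), 1893–1919.

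[21] Lloyd N. Trefethen, Quantifying the ill-conditioning of analytic continuation, *BIT Numerical Mathematics* **60** (2020), 901–915.

[22] Leslie G. Valiant, The complexity of computing the permanent, *Theoretical Computer Science* **8** (1979), 189–201.

[23] Yitong Yin and Xinyuan Zhang, Deterministic approximate counting beyond bounded degree, arXiv:2611.41741, 2026.
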